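# Near-Optimal Client Sampling for Smooth Convex Worst-Client Learning on Every Network in the Linear-Span Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much communication time distributed minimax learning needs when link times differ and nodes can relay and add vectors. We consider $N$ clients with $L$-smooth convex losses on a ball of radius $R$, fixed symmetric link times, and randomized linear-span protocols in which server broadcasts and scalars, including inner products, are free. For the worst-client loss, we determine the optimal time to reach error $\epsilon$ on every network up to logarithmic factors, provided that $\kappa=LR^2/\epsilon$ exceeds a constant and the gradient bound is at least $\max\{2LR,\sqrt{NL\epsilon}\}$. The answer is the sum of two classical network design costs, a branching cost and a rent-or-buy cost, and a multi-scale client sampling algorithm attains it. The rent-or-buy cost makes robustness polynomially expensive on some networks. On a planar grid the optimal time is $\tilde\Theta(N\kappa^{1/4}+\sqrt{N\kappa})$, whereas fixed client weights need only $\tilde O(N+\sqrt{N\kappa})$.**

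## I. INTRODUCTION

In federated learning (FL), $N$ clients train a common model $w$, and only client $n$ can evaluate the loss $f_n$. Standard FL fixes a weight vector $p$ and solves

$$\min_{w\in\mathcal W}\ \sum_n p_nf_n(w).\tag{1}$$

Agnostic FL [2] protects against every mixture in a set $\mathcal P$:

$$\min_{w\in\mathcal W}\ \Phi(w),\qquad \Phi(w):=\max_{p\in\mathcal P}\sum_n p_nf_n(w).\tag{2}$$

When $\mathcal P$ is the whole simplex, $\Phi$ is the worst-client loss.

Xu, Liang, Boudreau and Sokun [1] proposed to judge algorithms for (2) by their total uplink time. They charge each gradient upload a client-dependent time and neglect server broadcasts and scalar reports. Their algorithm, CE-MINIMAX, chooses sampling probabilities on a star network by optimizing a relaxed convergence bound, and its convex guarantee needs order $\epsilon^{-2}$ rounds. This leaves open what the smallest possible time is, and whether (2) costs more than (1).

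We address both questions on arbitrary networks. There are three obstacles. i) A link may serve any group of clients, so one sampling scheme must be economical for all groups at once. ii) A relay can add gradients only after their weights are known, and in (2) the weights keep changing. iii) A lower bound must cover every way of combining vectors inside the network. Our contributions, all in the model of Section III, are as follows.

- We give an algorithm, MS-MINIMAX, that samples clients on all dyadic time scales. Up to logarithmic factors, its time is at most a rent-or-buy cost plus $\sqrt\kappa$ times the branching cost of the hardest mixture.
- We prove that both terms are necessary for the worst-client loss on every network, if $\kappa$ and the gradient bound are not too small. For general $\mathcal P$ and a well-placed server, the branching term is necessary up to an additive spanning tree cost.
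- We show that the worst-client problem can be polynomially more expensive than every fixed-weight problem. Up to logarithms, the ratio reaches $N^{1/4}$ on a planar grid and $N^{1/3}$ on a two-tier network.

Section II reviews earlier work and Section III gives the model. Section IV presents the algorithm and the bounds, Section V evaluates them on three networks, and Section VI concludes.

## II. RELATED WORK

### A. Centralized and Distributed Minimax Optimization

Algorithms for (2) use stochastic gradient descent ascent [1], [2], local updates [3], or compression [4]. For smooth convex losses, Nesterov's minimax method [5] and the DRAO method of Lan and Zhang [6] need $O(\sqrt\kappa)$ rounds. This number of rounds is optimal, but every client uploads in every round. Carmon et al. [7] reduce the number of loss and gradient evaluations for the worst-client loss. Their lower bound counts loss evaluations, which are free here. None of these works determines the total time on a network.

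### B. Client Sampling and Network Costs in Standard Federated Learning

For (1) with equal weights and costs, $\tilde O(N+\sqrt{N\kappa})$ gradients suffice [8], and this is essentially optimal [9]. Unequal costs for Lipschitz losses are studied in [10]. Work on networks counts rounds [11], [12], token messages [13], or time under bandwidth constraints [14].

We borrow several ideas. The algorithm combines the anchored momentum of Katyusha [8], nested variance reduction [15], and anchored proximal steps [16]. The first lower bound uses the alternating chain of [11] and a direct sum as in [9]. The second adapts the random matrix posterior argument of [17]. The branching cost is due to Gilbert [18]. Random hubs for rent-or-buy come from [19], ball growing from [20], and tree embeddings from [21], [22].

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Federated Learning with Minimax Optimization

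There are $N\ge2$ nodes, each holding one loss. One node $o$ is also the server. The model has any finite dimension, and gradients are exact.

**Assumption 1 (Domains).** *$\mathcal W$ is the Euclidean ball of radius $R$ about $0$. The set $\mathcal P$ is a closed convex subset of the simplex and contains a positive vector.*

**Assumption 2 (Convexity and Smoothness).** *Each $f_n$ is convex with $L$-Lipschitz gradient on the whole space.*

**Assumption 3 (Bounded Gradients).** *$\|\nabla f_n\|\le G$ on $\mathcal W$, where $G\ge2LR$.*

Let $w^*$ solve (2) and let $\Phi^*=\Phi(w^*)$. We assume $\kappa=LR^2/\epsilon\ge1$ and write $\Lambda=\ln(NGR/\epsilon)$. Tildes hide powers of $\Lambda$, and $c,C$ denote positive absolute constants.

### B. Protocols and Communication Time

Sending one vector from $n$ to $n'$ takes time $d(n,n')$, where $d$ is a metric, such as the shortest-path metric of a network. Times add, as in [1].

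We use the linear-span model customary for distributed lower bounds [6], [11], [12]. Node $n$ holds a subspace $V_n$, initially $\{0\}$. There are four operations.

1. For free, node $n$ picks $w\in V_n$ and adds $\nabla f_n(w)$ or $\operatorname{prox}_{\lambda f_n}(w)$ to $V_n$, for any $\lambda>0$.
2. In time $d(n,n')$, node $n$ sends one vector of $V_n$ to $n'$.
3. For free, the server broadcasts a vector of $V_o$.
4. For free, a value $f_n(w)$ with $w\in V_n$, or the inner product of any two held vectors, is made public.

Operation 4 is an idealization. It reflects the fact that random projections estimate inner products with a number of scalars independent of the dimension.

A protocol chooses operations and coefficients from the public scalars and shared random bits, and outputs $\hat w\in V_o\cap\mathcal W$. Let $\mathrm{OPT}$ be the infimum of the worst-case expected time over protocols that achieve $\mathbb E\Phi(\hat w)-\Phi^*\le\epsilon$ on all instances satisfying Assumptions 1–3.

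Two network costs describe $\mathrm{OPT}$. Root a spanning tree $\mathcal T$ on $[N]$ at $o$. For an edge $e$, let $d_e$ be its time and $U_e$ the set of nodes below it. Write $p(U)=\sum_{n\in U}p_n$. The *branching cost* is

$$\mathsf B_o(p)=\min_{\mathcal T}\sum_{e\in\mathcal T}d_e\sqrt{p(U_e)},\qquad \mathsf B_o=\max_{p\in\mathcal P}\mathsf B_o(p).\tag{3}$$

Let $\operatorname{mst}(H)$ be the length of a minimum spanning tree on $H$. The *rent-or-buy cost* is

$$\mathsf A_o(K)=\min_{o\in H\subseteq[N]}\Big[\sum_nd(n,H)+K\operatorname{mst}(H)\Big].\tag{4}$$

We call the nodes of $H$ *hubs*. With $\mathsf M=\operatorname{mst}([N])$, we have $\mathsf M\le\mathsf A_o(K)\le\sum_nd(n,o)$ for $K\ge1$.

## IV. MULTI-SCALE CLIENT SAMPLING AND ITS OPTIMALITY

### A. Outline of MS-MINIMAX

The algorithm uses hubs $H$ attaining $\mathsf A_o(\sqrt\kappa)$, together with the following routing trees and prices. We do not address the cost of computing these objects.

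**Lemma 1.** *There are a random spanning tree and a positive vector $\omega$ such that, with $c_U=\mathbb E\sum_{e:U_e=U}d_e$,*

$$\max_{p\in\mathcal P}\langle\omega,p\rangle\le1,\qquad \sum_Uc_U\sqrt{\mu(U)}\le\mathsf B_o\sqrt{2\langle\omega,\mu\rangle}\quad\text{for all }\mu\ge0.$$

*For the whole simplex, one can take $\omega=\mathbf 1$.*

*Proof.* See Appendix A. □

The algorithm starts at $0$ and runs one stage for each $\Delta=GR,GR/2,\dots$ exceeding $\epsilon$. A stage turns a point $w_0$ with expected error at most $\Delta$ into one with expected error at most $\Delta/2$.

Each gradient is split into its initial value $a_n=\nabla f_n(w_0)$ and a remainder. The hubs store the vectors $a_n$ individually, so they can reweight them at any time. The remainders are estimated by sampling. Fast changes are sampled often from few clients, and slow changes are sampled rarely from many.

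**Parameters.** Let $J\ge0$ be the least integer with $2^J\ge256(J+1)G^2R^2/\Delta^2$. Set $T=2^J$, $I=J+1$ and $h=1+\ln N$. Let $K\ge1$ be the least power of two with $K\ge23I\sqrt{LR^2/\Delta}$. Then $K\le T$, and the stage has $K$ rounds of $m=T/K$ steps. For $0\le j\le J$, set

$$\eta=\frac{16IR^2}{T\Delta},\quad \nu=\frac{\Delta}{2h},\quad \gamma_j=\frac{T}{4I2^j},\quad \theta_j=\frac{4\eta2^j}{\gamma_j},\quad u_j=\Big\lceil\frac{2^j}{m}\Big\rceil,\quad \beta_j=\frac{K}{4Iu_j}.$$

Let $\beta=1+\sum_j\beta_j$ and

$$D(p,p')=\sum_n\omega_n\big(p_n\ln(p_n/p'_n)-p_n+p'_n\big).$$

Set $z_0=w_0$. At negative indices, all points equal $w_0$, and $g_{t,n}=a_n$, $p_{t,n}=1/(N\omega_n)$.

**Sampled quantities.** From its gradients $g_{t,n}$ and weights $p_{t,n}$, client $n$ forms

$$\pi_{t,n}=p_{t,n}(g_{t,n}-a_n),\qquad \mu_{t,n}=p_{t,n}\Big(4L+\frac{2\|g_{t,n}-a_n\|^2}{\nu\omega_n}\Big),$$

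both taken to be zero for $t<0$. Let $\bar\pi^j_{t,n}$ be the average of $\pi_{s,n}$ over the $2^j$ steps ending at step $2^j\lfloor t/2^j\rfloor$. For $j<J$, define

$$v^j_{t,n}=\bar\pi^j_{t,n}-\bar\pi^{j+1}_{t,n},\qquad M^j_{t,n}=2^{-j}\sum_{t-2^{j+1}<s\le t}(\mu_{s,n}+\mu_{s-2^j,n}).$$

**Algorithm 1: One stage of MS-MINIMAX**

The server broadcasts $w_0$, and each client sends $a_n$ to its nearest hub. Then, for $k=0,\dots,K-1$:

1. The server broadcasts $y_k=(\bar z_{k-1}+\sum_j\beta_jx_{k-u_j})/\beta$.
2. For $t=km,\dots,km+m-1$, with $g_{t,n}=\nabla f_n(y_k)$:
   - *Scores.* Compute
   $$r_{t,n}=f_n(y_k)+\langle g_{t,n},z_t-y_k\rangle-\frac1{4L}\sum_j\gamma_j\|g_{t,n}-g_{t-2^j,n}\|^2.$$
   - *Weights.* Set
   $$p_t=\arg\max_{p\in\mathcal P}\ \langle p,r_t\rangle-\nu\sum_j\gamma_jD(p,p_{t-2^j}).$$
   - *Sampling.* For each $j<J$ such that $2^j$ divides $t$, sample clients independently with probabilities $q_n=\min\{1,\theta_jM^j_{t,n}\}$. Add the sampled vectors $v^j_{t,n}/q_n$ along a fresh tree from Lemma 1. The server stores the sum as $\hat v^j$.
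   - *Model.* With $\hat g_t=\sum_np_{t,n}a_n+\sum_{j<J}\hat v^j$, set
   $$z_{t+1}=\arg\min_{z\in\mathcal W}\ \eta\langle\hat g_t,z\rangle+\frac12\sum_j2^{-j}\|z-z_{t+1-2^j}\|^2.$$
3. The server obtains $\bar z_k=\frac1m\sum_{t=km}^{km+m-1}z_t$ and sets $x_k=(\bar z_k+\sum_j\beta_jx_{k-u_j})/\beta$.

The output is $w^+=\frac4{5K}\sum_k\big(1+\sum_{j:u_j\ge K-k}\beta_j\big)x_k$.

The points $z_t$ are never formed. The model update is a linear combination followed by radial scaling, so each $z_t$ is a combination of server vectors and the $a_n$. Operation 4 gives its coefficients and the scores. Step 3 then takes one aggregation pass up the minimum spanning tree of $H$.

### B. Convergence and Communication Analysis

**Theorem 1.** *Under Assumptions 1–3, MS-MINIMAX has expected error at most $\epsilon$ and uses $O(\Lambda\sqrt\kappa)$ broadcasts. Its expected time is at most*

$$C\big(\Lambda\,\mathsf A_o(\sqrt\kappa)+\Lambda^2\sqrt\kappa\,\mathsf B_o\big).$$

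*If $\mathcal P$ is a single point, $\mathsf A_o(\sqrt\kappa)$ can be replaced by $\mathsf M$.*

*Proof.* See Appendix A. □

**Remark 1.** For the worst-client loss, the sampling probabilities do not depend on the link times. Only the routing does.

**Remark 2.** With $H=\{o\}$, the server can form and broadcast every $z_t$, and each client computes its own score. No inner products between different nodes are then needed. The time bound holds with $\sum_nd(n,o)$ in place of $\mathsf A_o$.

### C. Lower Bounds

**Theorem 2.** *Under Assumptions 1–3,*

$$\mathrm{OPT}\ge\frac{c\sqrt\kappa}{\log N}\min_{o'}\mathsf B_{o'}-\mathsf M.$$

*For the whole simplex, the minimum can be replaced by $\mathsf B_o$.*

*Proof.* See Appendix B. □

Thus, for any $\mathcal P$ and a server at the minimizing node, Theorem 1 is tight up to logarithms and an additive $\tilde O(\sum_nd(n,o))$. The next theorem shows that, for the worst-client loss, the remaining term is also necessary.

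**Theorem 3.** *Under Assumptions 1–3, let $\mathcal P$ be the whole simplex, $\kappa\ge C$ and $G^2\ge NL\epsilon$. Then*

$$\mathrm{OPT}\ge\frac{c\,\mathsf A_o(\sqrt\kappa)}{\log^2N}.$$

*Proof.* See Appendix C. □

**Corollary 1.** *Under the conditions of Theorem 3, for every network and every server location,*

$$\frac c{\log^3N}\le\frac{\mathrm{OPT}}{\mathsf A_o(\sqrt\kappa)+\sqrt\kappa\,\mathsf B_o}\le C\Lambda^2.$$

*Proof.* Theorem 1 gives the upper bound. Theorem 3 gives $\mathsf M\le\mathsf A_o(\sqrt\kappa)\le C\log^2N\cdot\mathrm{OPT}$, and Theorem 2 gives $\sqrt\kappa\,\mathsf B_o\le C\log N\,(\mathrm{OPT}+\mathsf M)$. □

**Remark 3.** The proof of Theorem 3 uses the span restriction in an essential way. We make no claim about protocols that compress vectors or probe the losses at points outside their spans.

## V. EVALUATION ON CANONICAL NETWORKS

We evaluate the bounds for the worst-client loss under the conditions of Theorem 3.

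### A. Star

Let the server be the center and let leaf $n$ have link time $T_n$, as in [1]. In any spanning tree, the edge above $n$ has length at least $T_n$ and load at least $p_n$. Hence $\mathsf A_o=\mathsf M=\sum_nT_n$ and $\mathsf B_o(p)=\sum_nT_n\sqrt{p_n}$, so

$$\mathrm{OPT}=\tilde\Theta\Big(\sum_nT_n+\sqrt{\kappa\sum\nolimits_nT_n^2}\Big).$$

### B. Planar Grid

Take a $\sqrt N\times\sqrt N$ grid with unit links. Uniform weights give $\mathsf B_o=\Omega(\sqrt N)$. In a quadtree, the $O(N/s^2)$ cells of side $s$ have parent edges of length $O(s)$. By Cauchy–Schwarz each level costs $O(\sqrt N)$, so $\mathsf B_o=O(\sqrt N\log N)$.

For $K\le N$, hubs at spacing $\sqrt K$ give $\mathsf A_o(K)=O(N\sqrt K)$. Conversely, only $O((\ell+s)s)$ nodes lie within distance $s\ge1$ of a tree of length $\ell$. So for $K\ge C$, either the hub tree is longer than $N/\sqrt K$, or half the nodes are at distance $\Omega(\sqrt K)$ from it. For smaller $K$, use $\mathsf A_o\ge\mathsf M$. Thus $\mathsf A_o(K)=\Theta(N\sqrt{\min\{K,N\}})$, and

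$$\mathrm{OPT}=\tilde\Theta\big(N\kappa^{1/4}+\sqrt{N\kappa}\big).$$

Full participation for $\sqrt\kappa$ rounds, as in [5], [6], costs $\Omega(N\sqrt\kappa)$ even with aggregation. Any fixed positive weights cost $\tilde O(N+\sqrt{N\kappa})$ by Theorem 1. At $\kappa=N$, the worst-client problem is therefore more expensive by a factor $\tilde\Omega(N^{1/4})$.

### C. Two-Tier Network

Take $N^{2/3}$ sites of $N^{1/3}$ nodes, with time $1$ between sites and $N^{-1/3}$ within a site. Let $\kappa=N^{2/3}$. Every site except the server's contributes at least $N^{1/3}$ to (4), whether or not it contains a hub. Hence $\mathrm{OPT}=\tilde\Omega(N)$.

Routing through one node per site gives $\mathsf M=O(N^{2/3})$ and $\mathsf B_o=O(N^{1/3})$. Any fixed positive weights therefore cost only $\tilde O(N^{2/3})$.

## VI. CONCLUSION

In the linear-span model with free broadcasts and scalars, two network design costs determine the communication time of smooth convex worst-client learning, up to logarithms and under the conditions of Theorem 3. The branching cost is that of the hardest fixed mixture. The rent-or-buy cost arises because relays do not know in advance which weights to use. It remains open whether this second cost is necessary outside the span model, and what replaces it for intermediate sets $\mathcal P$.

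## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1.* The function $\sum_Uc_U\sqrt{p(U)}$ is linear in the tree distribution and concave in $p$. By the minimax theorem, some distribution makes its maximum over $\mathcal P$ equal to $\mathsf B_o$. For the whole simplex, homogeneity finishes the proof.

In general, let $p^*$ be a maximizer. Since $\mathcal P$ contains a positive vector and the square root has infinite slope at zero, $p^*(U)>0$ whenever $c_U>0$. Summing over these sets, put

$$\tilde\omega_n=\mathsf B_o^{-1}\sum_{U\ni n}c_U/\sqrt{p^*(U)}.$$

First-order optimality gives $\langle\tilde\omega,p\rangle\le\langle\tilde\omega,p^*\rangle=1$ on $\mathcal P$. Cauchy–Schwarz gives $\sum_Uc_U\sqrt{\mu(U)}\le\mathsf B_o\sqrt{\langle\tilde\omega,\mu\rangle}$. Take $\omega=(\mathbf 1+\tilde\omega)/2$. □

*Proof of Theorem 1.* The initial error is at most $GR$. Consider a stage with $\mathbb E\Phi(w_0)-\Phi^*\le\Delta$. Sums over $t$ run from $0$ to $T-1$. Define

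$$Z_j=2^{-j}\sum_t\|z_{t+1}-z_{t+1-2^j}\|^2,$$

$$E^j_{t,n}=\frac{p_{t,n}\|g_{t,n}-g_{t-2^j,n}\|^2}{4L}+\frac{\nu\omega_n(p_{t,n}-p_{t-2^j,n})^2}{2\max\{p_{t,n},p_{t-2^j,n}\}}.$$

Put $Z=\sum_jZ_j$, $\mathcal E=\sum_{j,t,n}\gamma_jE^j_{t,n}$ and $\bar g_t=\sum_np_{t,n}g_{t,n}$.

**Step 1: The scores bound the losses.** Fix $n$, write $f=f_n$, and let $\ell_k$ be its linearization at $y_k$. Put

$$e_k=\|x_k-y_k\|^2=\|\bar z_k-\bar z_{k-1}\|^2/\beta^2.$$

Smoothness gives $f(x_k)\le\ell_k(x_k)+Le_k/2$. Convexity and smoothness give, for every $i$,

$$\begin{aligned}\ell_k(x_i)&\le f(x_i)-\frac{\|\nabla f(x_i)-\nabla f(y_k)\|^2}{2L}\\&\le f(x_i)-\frac{\|\nabla f(y_i)-\nabla f(y_k)\|^2}{4L}+\frac L2e_i.\end{aligned}$$

If $2^j<m$, then $g_{t,n}-g_{t-2^j,n}$ vanishes except in the first $2^j$ steps of a round. If $2^j\ge m$, it is constant over the round. In both cases, the choice of $\beta_j$ makes the average score in round $k$ equal to

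$$\bar r_k=\ell_k(\bar z_k)-\frac1{4L}\sum_j\beta_j\|\nabla f(y_k)-\nabla f(y_{k-u_j})\|^2.$$

Since $\beta\ell_k(x_k)=\ell_k(\bar z_k)+\sum_j\beta_j\ell_k(x_{k-u_j})$, we obtain

$$\beta f(x_k)-\sum_j\beta_jf(x_{k-u_j})\le\bar r_k+\frac L2\Big(\beta e_k+\sum_j\beta_je_{k-u_j}\Big).$$

Sum over $k$. Because $\sum_j\beta_ju_j=K/4$, convexity bounds the left side below by $\frac{5K}4f(w^+)-\frac K4f(w_0)$. By Jensen's inequality, the error terms total at most $L\beta\sum_ke_k\le(L/\beta)Z_{\log_2m}$. Also $Lm/\beta\le4ILT/K^2\le1/(8\eta)$.

Multiply by $m$ and average over $n$ with weights attaining $\Phi(w^+)$. This gives

$$\frac{5T}4\Phi(w^+)-\frac T4\Phi(w_0)\le\max_{p\in\mathcal P}\sum_t\langle p,r_t\rangle+\frac Z{8\eta}.\tag{5}$$

**Step 2: Weight updates.** Each $p_t$ is positive, because entropy has infinite slope at zero. Its optimality condition gives, for $p\in\mathcal P$,

$$\langle p-p_t,r_t\rangle\le\nu\sum_j\gamma_j\big[D(p,p_{t-2^j})-D(p,p_t)-D(p_t,p_{t-2^j})\big].$$

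We have $D(p,p_{-1})\le h$, since $\langle\omega,p\rangle\le1$. The first two terms therefore telescope to at most $\nu h\sum_j\gamma_j2^j=T\Delta/8$. Taylor's theorem gives

$$D(p,p')\ge\sum_n\frac{\omega_n(p_n-p'_n)^2}{2\max\{p_n,p'_n\}}.$$

Finally, each linearization at $w^*$ is at most $f_n(w^*)$. Hence

$$\max_{p\in\mathcal P}\sum_t\langle p,r_t\rangle\le T\Phi^*+\sum_t\langle\bar g_t,z_t-w^*\rangle-\mathcal E+\frac{T\Delta}8.\tag{6}$$

**Step 3: Sampling noise.** Since $y_0=w_0$, we have $\bar\pi^J_{t,n}=0$, so $\sum_{j<J}v^j_{t,n}=\pi_{t,n}$. Thus $\hat g_t=\bar g_t+\sum_{j<J}\xi^j_t$, where $\xi^j_t$ is the error of the latest level-$j$ upload.

For scalars $p\ge p'$ and vectors $b,b'$, we have $pb-p'b'=p'(b-b')+(p-p')b$. Apply this with the larger of $p_{s,n}$ and $p_{s-2^j,n}$ as $p$. Cauchy–Schwarz then gives

$$\|\pi_{s,n}-\pi_{s-2^j,n}\|^2\le(\mu_{s,n}+\mu_{s-2^j,n})E^j_{s,n}.$$

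Let $2^j$ divide $t$. Let $W_0,W_1,W_2$ be the averages of $\pi_{s,n}$ over the last three windows of $2^j$ steps, most recent first. Then $v^j_{t,n}$ equals either $\frac12(W_0-W_1)$ or $(W_0-W_1)+\frac12(W_1-W_2)$. A second use of Cauchy–Schwarz gives

$$\|v^j_{t,n}\|^2\le M^j_{t,n}\,2^{-j}\sum_{t-2^{j+1}<s\le t}E^j_{s,n}.$$

Given the past, the upload is unbiased, with variance at most $\sum_n\|v^j_{t,n}\|^2/(\theta_jM^j_{t,n})$. It is used for $2^j$ steps, and each $s$ occurs in at most two of the sums above. Therefore

$$\eta\sum_{j<J}2^j\sum_t\mathbb E\|\xi^j_t\|^2\le\sum_{j<J}\frac{2\eta2^j}{\theta_j}\sum_{t,n}\mathbb EE^j_{t,n}\le\frac12\mathbb E\mathcal E.\tag{7}$$

**Step 4: Model updates.** The optimality condition for $z_{t+1}$ telescopes as in Step 2:

$$\sum_t\langle\hat g_t,z_{t+1}-w^*\rangle\le\frac{2IR^2}\eta-\frac Z{2\eta}=\frac{T\Delta}8-\frac Z{2\eta}.$$

Young's inequality and the choice of $T$ give

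$$\sum_t\langle\bar g_t,z_t-z_{t+1}\rangle\le2\eta TG^2+\frac{Z_0}{8\eta}\le\frac{T\Delta}8+\frac Z{8\eta}.$$

The point $z_{t+1-2^j}$ is determined before $\xi^j_t$ is drawn. Hence

$$\begin{aligned}-\mathbb E\langle\xi^j_t,z_{t+1}-w^*\rangle&=-\mathbb E\langle\xi^j_t,z_{t+1}-z_{t+1-2^j}\rangle\\&\le\eta2^j\mathbb E\|\xi^j_t\|^2+\frac{2^{-j}}{4\eta}\mathbb E\|z_{t+1}-z_{t+1-2^j}\|^2.\end{aligned}$$

Combine these three bounds with (5)–(7). The $Z$ terms cancel, leaving

$$\frac54\mathbb E[\Phi(w^+)-\Phi^*]+\frac{\mathbb E\mathcal E}{2T}\le\frac\Delta4+\frac{3\Delta}8.$$

So the new expected error is at most $\Delta/2$, and $\mathbb E\mathcal E\le5T\Delta/4$.

**Step 5: Communication time.** Let $\bar\mu=T^{-1}\sum_t\mathbb E\mu_t$. Since $g_{t-T,n}=a_n$ and $\gamma_J=1/(4I)$,

$$\langle\omega,\bar\mu\rangle\le4L+\frac{8L}{\nu T}\sum_{t,n}\mathbb EE^J_{t,n}\le84hIL.$$

Fix a set $U$. Level $j$ has $k_j=T/2^j$ uploads, over which the expected values of $M^j_{t,n}$ sum to at most $4k_j\bar\mu_n$. The expected number of these uploads that sample a client of $U$ is therefore at most

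$$\min\{k_j,\,4\theta_jk_j\bar\mu(U)\}=\min\{k_j,\,A^2/k_j\},\qquad A=32IR\sqrt{\bar\mu(U)/\Delta}.$$

The sum over $j$ is at most $4A$. A tree edge $e$ is used only when a client of $U_e$ is sampled. By Lemma 1, sampling costs $O(I^{3/2}h^{1/2}\mathsf B_o\sqrt{LR^2/\Delta})$ in expectation.

The hubs cost $\sum_nd(n,H)+K\operatorname{mst}(H)$, where $K\le1+46I\sqrt{LR^2/\Delta}$. There are $O(\Lambda)$ stages, $I$ and $h$ are $O(\Lambda)$, and the values $\sqrt{LR^2/\Delta}$ sum to $O(\sqrt\kappa)$. This proves the bounds on time and broadcasts.

If $\mathcal P=\{p\}$, the vector $\sum_np_na_n$ is constant within a stage. It can be collected once, in time $\mathsf M$, without hubs. □

## APPENDIX B: PROOF OF THEOREM 2

**Cuts.** We use the following consequence of [21], with Steiner points removed by [22]. Every $N$-point metric has a random spanning tree, with edge lengths given by $d$, whose path metric satisfies $\mathbb Ed_{\mathcal T}\le C\log N\cdot d$.

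Root this tree at $o$, and now put $c_U=\mathbb E\sum_{e:U_e=U}d_e/(C\log N)$. Then

$$\sum_Uc_U\mathbf 1\{n\in U,\ n'\notin U\}\le d(n,n').$$

If $m_U$ messages leave $U$, the total time is thus at least $\sum_Uc_Um_U$. Applying this to one pass up a minimum spanning tree gives $\sum_Uc_U\le\mathsf M$.

Fix $p\in\mathcal P$ and let $\lambda_U=\min\{p(U),1-p(U)\}$. Rerooting a tree at its $p$-centroid gives edge $e$ the load $\lambda_{U_e}$. Hence

$$\sum_Uc_U\sqrt{\lambda_U}\ge\frac{\min_{o'}\mathsf B_{o'}(p)}{C\log N}.\tag{8}$$

**Instance.** Let $k_U=\lfloor\sqrt{\kappa\lambda_U}/8\rfloor$. Let $\alpha_U$ be proportional to $c_Uk_U$ and sum to one. If all these products vanish, (9) below is trivial.

For each $U$ with $\alpha_U>0$, introduce a block of coordinates $x_{U,1},\dots,x_{U,2k_U}$ and a constant $x_{U,0}=b_U:=R\sqrt{\alpha_U/(2k_U)}$. Define

$$f_n=\frac L4\sum_U\sum_i(x_{U,i-1}-x_{U,i})^2,$$

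where $i\in[2k_U]$ is odd if $n\in U$ and even otherwise. Each $f_n$ is convex, $L$-smooth and nonnegative. All of them vanish at the point $x_{U,i}=b_U$, which has norm $R$. So $\Phi^*=0$, and gradients on $\mathcal W$ have norm at most $2LR$.

Suppose $m$ messages have left $U$. Then, in block $U$, vectors held outside $U$ are supported on the first $2m$ coordinates, and vectors held inside on the first $2m+1$. Indeed, local operations only mix the paired coordinates, and broadcasts originate outside $U$.

If $m_U<k_U$, the output therefore has $x_{U,2k_U}=0$. Block $U$ then contributes at least

$$\frac{L\lambda_Ub_U^2}{8k_U}\ge4\alpha_U\epsilon$$

to $\sum_np_nf_n(\hat w)\le\Phi(\hat w)$. The expected $\alpha$-weight of such blocks is thus at most $1/4$, and

$$\mathrm{OPT}\ge\frac34\sum_Uc_Uk_U\ge\frac{3\sqrt\kappa}{32}\sum_Uc_U\sqrt{\lambda_U}-\mathsf M.\tag{9}$$

**Server location.** Let $g=\max_p\min_{o'}\mathsf B_{o'}(p)$. By (8) and (9), it suffices to show $\min_{o'}\mathsf B_{o'}\le4g$.

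Fix $p^0\in\mathcal P$ with best root $o_0$. For any $p\in\mathcal P$, let $o_1$ be a best root for $(p+p^0)/2$. By monotonicity and homogeneity, $\mathsf B_{o_1}(p)$ and $\mathsf B_{o_1}(p^0)$ are at most $\sqrt2g$. Every root $v$ satisfies $\mathsf B_v(p^0)\ge\sum_np^0_nd(n,v)$, so $d(o_0,o_1)\le(1+\sqrt2)g$.

Take an optimal tree for $\mathsf B_{o_1}(p)$. If $o_0\ne o_1$, detach $o_0$ from its parent and attach $o_1$ to $o_0$. No old edge gains load, so

$$\mathsf B_{o_0}(p)\le\mathsf B_{o_1}(p)+d(o_0,o_1)\le4g.$$

For the whole simplex, apply (9) to the average of a maximizer in (3) and the point mass at $o$. Then $\lambda_U$ is half the maximizer's mass on $U$, which gives the bound with $\mathsf B_o$. □

## APPENDIX C: PROOF OF THEOREM 3

We first find separated groups of clients that account for the rent-or-buy cost. We then force each group $Q$ to send about $\min\{|Q|,\sqrt\kappa\}$ vectors.

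**Lemma 2.** *For $K\ge1$, there are $\rho>0$ and sets $Q_i$, more than $2\rho$ apart and more than $\rho$ from $o$, such that*

$$\rho\sum_i\min\{|Q_i|,K\}\ge c\,\mathsf A_o(K)/\log^2N.$$

*Proof.* Let $b_n(s)$ count the nodes within distance $s$ of $n$. Give each node with $d(n,o)>s$ the weight $\min\{1,K/b_n(s)\}$, and let $W(s)$ be the total weight.

Give $o$ the label $0$ and the other nodes independent uniform labels in $[0,1]$. Let the hubs be the nodes with label at most $1/K$. Join each hub other than $o$ to the nearest node of smaller label. For $s<d(n,o)$,

$$\Pr[d(n,H)>s]=(1-1/K)^{b_n(s)}\le\min\{1,K/b_n(s)\}.$$

The probability that $n$ is a hub whose edge is longer than $s$ is at most $\min\{1/K,1/b_n(s)\}$. Both probabilities vanish for $s\ge d(n,o)$. Hence $\mathsf A_o(K)\le2\int_0^\infty W(s)\,ds$.

Let $d_*=\max_nd(n,o)\le\mathsf A_o(K)$. The integrand is at most $N$ and vanishes beyond $d_*$. So its integral over $[d_*/(4N),d_*]$ is at least $\mathsf A_o(K)/4$, and some $s$ satisfies

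$$sW(s)\ge\frac{\mathsf A_o(K)}{4\ln(4N)}.$$

Fix this $s$ and put $\rho=s/(8\log_2N)$. Repeatedly pick a remaining weighted node. Take the least integer $l\ge0$ such that the remaining weight within $2\rho(l+1)$ of it is at most twice that within $2\rho l$. Since weights lie in $[1/N,1]$, we have $l\le2\log_2N$. Make the remaining weighted nodes in the inner ball a group, and delete the outer ball.

The groups have the required separation and carry at least half the weight. Each has diameter at most $s$, so its weight is at most $\min\{|Q_i|,K\}$. □

For $k\ge1$, let

$$\mathcal C_k=\{x\in\mathbb R^{2k}:x_1\ge1,\ x_2=\dots=x_k=0\}.$$

Consider an adaptive randomized procedure that queries $x\mapsto\Pi x$ for an unknown orthogonal projection $\Pi$. Let $S$ be the span of all its queries and answers so far. Call a query *new* if it lies outside $S$.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ and, for each $k$, a random orthogonal projection $\Pi$ of $\mathbb R^{2k}$ with two properties.*

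*(i) The kernel of $\Pi$ contains a point of $\mathcal C_k$ with squared norm at most $C_1k$.*

*(ii) For any procedure, the probability is at most $1/8$ that, after at most $k/1000$ new queries, $S$ contains a point $x$ with*

$$\|\Pi x\|^2+\operatorname{dist}(x,\mathcal C_k)^2<c_1/k.\tag{10}$$

*Proof.* Let $\mathbb P_s$ be the law of the projection onto the row space of an $s\times2k$ standard Gaussian matrix $X$. We compare $s=k$ with $s=k+1$.

For $s=k$, write $X=[X_1\ X_2]$ with square blocks, and let $\mathbf e_1$ be the first unit vector. The point $(\mathbf e_1,-X_2^{-1}X_1\mathbf e_1)$ lies in $\mathcal C_k\cap\ker\Pi$. Its squared norm has law $1+\chi^2_k/\chi^2_1$, with independent numerator and denominator. So (i) holds with probability at least $1/2$ for a large $C_1$.

For $s=k+1$, let $\zeta$ be the distance from the first column of $X$ to the span of its last $k$ columns. Then $\zeta^2\sim\chi_1^2$. Every $x'\in\mathcal C_k$ has $\|\Pi x'\|\ge\|Xx'\|/\|X\|\ge\zeta/\|X\|$. So the left side of (10) is at least $\zeta^2/(2\|X\|^2)$ for every $x$. Since $\mathbb E\|X\|\le3\sqrt k$, for a small $c_1$ the probability that any $x$ satisfies (10) is at most $1/32$.

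We now show that few queries cannot distinguish these two laws. Old queries give no information. A new query may be replaced by its normalized component $v$ orthogonal to $S$.

By induction, after $i$ new queries the space $S$ is $\Pi$-invariant of dimension $2i$, and $\Pi$ has rank $i$ on it. The transcript is unchanged when $\Pi$ is conjugated by an orthogonal map fixing $S$ pointwise. So, given the transcript, $\Pi$ is a uniform projection of rank $s-i$ on $S^\perp$. The next answer is therefore

$$\Pi v=Yv+\sqrt{Y(1-Y)}\,v',\qquad Y\sim\operatorname{Beta}\Big(\frac{s-i}2,\frac{2k-s-i}2\Big),$$

where $v'$ is an independent uniform unit vector orthogonal to $S$ and $v$. The plane spanned by $v,v'$ is invariant and $\Pi$ has rank one on it, which continues the induction.

Only the law of $Y$ depends on $s$. With $a=(k-i)/2$, the two laws are $\operatorname{Beta}(a,a)$ and $\operatorname{Beta}(a+\frac12,a-\frac12)$. Their likelihood ratio is proportional to $\sqrt{Y/(1-Y)}$. By symmetry of the first law, its Kullback–Leibler divergence from the second is

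$$\ln\mathbb E\sqrt{\frac Y{1-Y}}\le\frac12\ln\frac a{a-1}\le\frac1{k-i-2}.$$

If $k<1000$, no new query is allowed. Otherwise, the first $\lfloor k/1000\rfloor$ new queries have total divergence at most $1/998$. By Pinsker's inequality, the transcripts differ in total variation by less than $1/32$.

The event in (ii) is determined by the transcript, so it has probability at most $1/16$ under $\mathbb P_k$. Conditioning $\mathbb P_k$ on (i) at most doubles this. □

*Proof of Theorem 3.* Take the groups of Lemma 2 with $K=\sqrt\kappa$. Set

$$k_i=\min\Big\{\Big\lceil\frac{|Q_i|}2\Big\rceil,\Big\lfloor\sqrt{\frac{c_1\kappa}{640C_1}}\Big\rfloor\Big\},\qquad\alpha_i=\frac{k_i}{\sum_lk_l},\qquad b_i=R\sqrt{\frac{\alpha_i}{C_1k_i}}.$$

For $\kappa\ge C$, we have $k_i\ge1$ and $k_i\ge c\min\{|Q_i|,\sqrt\kappa\}$.

The model has one block $x^i\in\mathbb R^{2k_i}$ for each group. Draw independent projections $\Pi_i$ from Lemma 3. The server holds

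$$f_o=\frac L2\sum_i\|\Pi_ix^i\|^2.$$

In group $Q_i$, one client holds $G(b_i-x^i_1)$, and $2k_i-2$ others hold the functions $\pm Gx^i_l$ for $2\le l\le k_i$. All other losses are zero. Assumptions 1–3 hold. We have $\Phi\ge f_o\ge0$, and Lemma 3(i) gives a point of $\mathcal W$ with $\Phi=0$.

The protocol learns about $\Pi_i$ only through evaluations of $f_o$, its gradient or its proximal map. Regard block $i$ of each evaluation point, and of the output, as a query to $\Pi_i$. The other projections serve as independent randomness, so Lemma 3(ii) applies to each block.

With probability at least $7/8$, the output has $\Phi(\hat w)\le8\epsilon$. Since $\sum_ik_i\le N$, on this event

$$\sum_i\Big[\|\Pi_i\hat x^i\|^2+\operatorname{dist}(\hat x^i,b_i\mathcal C_{k_i})^2\Big]\le\frac{16\epsilon}L+\frac{64N\epsilon^2}{G^2}\le\frac{80\epsilon}L.$$

Call block $i$ *solved* if $\hat x^i/b_i$ satisfies (10). An unsolved block contributes at least $c_1b_i^2/k_i\ge640\alpha_i\epsilon/L$ to this sum. So the unsolved blocks have $\alpha$-weight at most $1/8$ on this event, and at most $1/4$ in expectation. By Lemma 3(ii), the blocks with more than $k_i/1000$ new queries have expected weight at least $5/8$.

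Now let $U\supseteq Q_i$ with $o\notin U$, and suppose $m_U$ messages leave $U$. Let $S'$ be spanned by their block-$i$ components and the images of these under $\Pi_i$. Outside $U$, only $f_o$ depends on block $i$, and its gradient and proximal map preserve $S'$. Hence every vector held outside $U$ has its block-$i$ component in $S'$.

All queries and answers therefore lie in $S'$, and $\dim S'\le2m_U$. A block with more than $k_i/1000$ new queries thus has $m_U\ge k_i/2000$ for every such $U$.

Apply this to $U_{i,s}=\{n:d(n,Q_i)\le s\}$ for $0\le s\le\rho$. A node lies in these sets for at most one $i$. A message from $n$ to $n'$ leaves $U_{i,s}$ only for $s$ in an interval of length at most $d(n,n')$. The total time is therefore at least $\sum_i\int_0^\rho m_{U_{i,s}}\,ds$, and its expectation is at least

$$\frac58\cdot\frac\rho{2000}\sum_ik_i\ge\frac{c\,\mathsf A_o(\sqrt\kappa)}{\log^2N}.$$

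Some realization of the projections attains at least this average. □
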